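# Computational limits of the Wasserstein projection distance for fairness testing of regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein projection test judges a regressor by the cheapest transport of the data that equalizes mean predictions across groups. The statistic has a closed form for linear models, and Li, Park and Dao Duc ask how to compute it efficiently for non-linear ones. This paper determines how far that is possible for regressors with a Lipschitz gradient. The answer depends on a curvature index $\kappa$, obtained in one pass over the data. For $\kappa\le 3/8$, any accuracy is attainable. For $3/8<\kappa\le1/2$, the best approximation factor is exactly $2(1-\sqrt{1-2\kappa})^2/(4\kappa-1)$, which rises from 1 to 2. For $\kappa>1/2$, no constant factor is attainable. Doing better takes exponentially many gradient queries and is NP-hard for Gaussian-kernel regressors. At $\kappa=3/8$, relative error $\varepsilon$ costs a deterministic algorithm $\varepsilon^{-1/4}$ passes, up to logarithms. We also find the sharp sample size below which the verdict of the test becomes NP-hard.

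## 1 Introduction

Regression models inform decisions on prices, grades and credit, and an audit of such a model is useful only if its conclusion can be computed reliably. Li, Park and Dao Duc [10] proposed an audit based on the Wasserstein distance from the sample to the distributions under which the model is fair. The same projection gives their optimal data perturbation. They solve it explicitly for linear models. For other models, including kernel support vector regression, they run BFGS inside a search over an empirically chosen range of multipliers. Efficient computation for large or non-linear models is the first problem they leave open.

We settle the worst-case approximability of this problem for regressors with a Lipschitz gradient, in three steps. (1) We restrict the multiplier to the range in which the inner problems are convex, and find the exact worst-case loss from doing so. (2) We show that no efficient method can recover this loss. Every instance with a loss becomes an exponential query lower bound once features are added. Every compactly supported one also gives an NP-hardness result for Gaussian-kernel regressors. (3) We deduce sharp thresholds for computing the statistic and the verdict, and determine how computation slows down near the first threshold.

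## 2 Background and related works

### 2.1 The projection statistic for regression models

Let $\mathcal R:\mathbb R^d\to\mathbb R$ be a regressor and let $(\hat x_i,\hat a_i)_{i\le N}$ be records with $\hat a_i\in\{0,1\}$. Group $a$ has $n_a\geq1$ records and proportion $\hat p_a=n_a/N$. Put $p=\min(\hat p_0,\hat p_1)$. Let $\lambda_i=1/\hat p_1$ in group 1 and $\lambda_i=-1/\hat p_0$ in group 0.

A perturbed data set $(x_i)$ has *cost* $\frac1N\sum_i|x_i-\hat x_i|^2$ and *gap* $\frac1N\sum_i\lambda_i\mathcal R(x_i)$. Under the equal mean criterion, the statistic $\mathcal T$ of [10] is the infimum of the expected cost over random data sets with expected gap zero. Its dual form ([10, Theorem 4.2], or Lemma A.1 below) is

$$\mathcal T=\sup_{\gamma\in\mathbb R}\mathcal D(\gamma),\qquad \mathcal D(\gamma)=\frac1N\sum_{i}\inf_x\big\{|x-\hat x_i|^2+\gamma\lambda_i\mathcal R(x)\big\}.$$

We write $\mathcal T^{\rm det}\ge\mathcal T$ for the least cost of a non-random data set with gap zero. Set

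$$\Delta=\frac1N\sum_i\lambda_i\mathcal R(\hat x_i),\qquad G^2=\frac1N\sum_i\lambda_i^2|\nabla\mathcal R(\hat x_i)|^2 .$$

The test is calibrated by the limit $N\mathcal T\Rightarrow\theta\chi_1^2$. We estimate $\theta$ by $\hat\theta=(\hat v_0/\hat p_0+\hat v_1/\hat p_1)/G^2$, where $\hat v_a$ is the empirical variance of the predictions in group $a$. Given a quantile $q>0$ of $\chi^2_1$, the *verdict* is to reject when $\mathcal T>c:=q\hat\theta/N$.

### 2.2 Algorithms for Wasserstein projections and related problems

Projection tests of fairness were first developed for classifiers [17, 20]. For general smooth moment restrictions, Lin et al. [11] give a localized dual algorithm that certifies the numerical error in the test decision. Theirs is the closest work on computing the statistic.

The tractability of problems with small curvature is known. Sinha et al. [19] use the fact that a large transport penalty makes the inner problem convex. Singla and Feizi [18] bound the distance to a decision boundary by the same restricted dual that we use, and note when it is exact. Polyak [14] shows that a smooth regular map sends small balls to convex sets. His radius corresponds to our $\ell/2$, and the exactness statements in Theorem 4.1 are essentially his principle. The condition $\kappa\le1/2$ is the familiar Newton–Kantorovich condition.

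To our knowledge, the approximation curve, its optimality, the computational sharpness of these constants and the exponent $1/4$ are new.

### 2.3 Lower bounds for problems other than fairness testing

Finding worst-case perturbations is NP-hard for ReLU networks [19], and their minimum $\ell_1$ adversarial distortion is hard to approximate [21]. Those models are not smooth, so these results do not locate a curvature threshold.

Our proofs borrow several standard devices. Hiding a small region from an oracle goes back to Nemirovski and Yudin [12]. The quadratic chain is Nesterov's [13], used with a resisting oracle as in [4]. We treat a Label Cover vertex and all its neighbours as one constraint, as Dinur and Harsha do [5]. Approximation by finite differences of Gaussians is also classical [3, 6]. Label Cover has been used before to obtain optimal hardness for geometric problems, for example in [8].

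## 3 Categorization of testing instances by curvature

A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Definition 3.1 (Curvature index).** An instance consists of records, a number $L>0$ and an $L$-smooth regressor with $\Delta\ne0$ and $G>0$. Its curvature index, length scale and critical sample size are

$$\kappa=\frac{L|\Delta|}{pG^2},\qquad \ell=\frac{pG}{L},\qquad N_*=\frac{4q\hat\theta}{\ell^2}.$$

**Definition 3.2 (Queries and approximation).** A *query* returns $\mathcal R(x)$ and $\nabla\mathcal R(x)$ at a chosen point. A *pass* is a batch of $N$ simultaneous queries. An *$r$-approximation* of $\mathcal T$ is a number $t$ with $t\le\mathcal T\le rt$.

**Definition 3.3 (Explicit regressors).** A *Gaussian-kernel regressor* is a finite sum $\sum_j b_j e^{-|x-z_j|^2/(2\sigma^2)}$. A *Fourier-feature regressor* [15] is a finite sum $\sum_j (b_j\cos\langle\omega_j,x\rangle+b_j'\sin\langle\omega_j,x\rangle)$. All parameters are rational and written in binary.

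Define

$$\rho(\kappa)=\begin{cases}1,&\kappa\le 3/8,\\[2pt] \dfrac{2(1-\sqrt{1-2\kappa})^2}{4\kappa-1},&3/8<\kappa\le1/2,\\[6pt] \infty,&\kappa>1/2.\end{cases}$$

Table 1 summarizes the results. Tildes hide powers of $\log(1/\varepsilon)$, and pass counts refer to deterministic algorithms.

**Table 1: Complexity on instances with index at most $\kappa$**

| Range | Best factor | Passes to come within $1+\varepsilon$ of it | Doing better |
|---|---|---|---|
| $\kappa<3/8$ | 1 | $\tilde\Theta(\min\{(3/8-\kappa)^{-1/2},\varepsilon^{-1/4}\})$ | – |
| $\kappa=3/8$ | 1 | $\tilde\Theta(\varepsilon^{-1/4})$ | – |
| $3/8<\kappa\le1/2$ | $\rho(\kappa)$ | $\tilde O(\varepsilon^{-1/2})$ | $e^{\Omega(d)}$ queries; NP-hard |
| $\kappa>1/2$ | no constant | – | $e^{\Omega(d)}$ queries; NP-hard |

**Examples:**

- Linear regression is the limit $\kappa\to0$, where $\mathcal T=\Delta^2/G^2$ as in [10].
- Take a fixed regressor and i.i.d. records with finite fourth moments and a nonzero limit of $G$. Under the null hypothesis, $\kappa=O_P(N^{-1/2})$. Under a fixed alternative, $\kappa$ has a positive limit, so more data need not make the projection easy.

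## 4 Wasserstein projection-based fairness testing with few passes

This section constructs a tractable statistic (Section 4.1), computes it (Section 4.2) and applies it to data perturbation (Section 4.3). All proofs are in Appendix A.

### 4.1 Construction of a truncated statistic

Every inner problem in $\mathcal D(\gamma)$ is strongly convex when $|\gamma|<2p/L$. Define

$$\mathcal T_L=\sup_{|\gamma|<2p/L}\mathcal D(\gamma).$$

**Theorem 4.1 (Loss from truncation).** *Every instance satisfies*

$$\mathcal T_L\le\mathcal T\le\mathcal T^{\rm det}\le\rho(\kappa)\,\mathcal T_L .$$

*If $\mathcal T_L<\ell^2/4$, then $\mathcal T_L=\mathcal T=\mathcal T^{\rm det}$, whatever the value of $\kappa$.*

Replacing $\mathcal T$ by $\mathcal T_L$ therefore never adds a rejection, and it leaves the verdict unchanged when $N>N_*$.

### 4.2 Computation of the statistic and the verdict

**Theorem 4.2 (Certified computation).** *Let $0<\varepsilon\le1/2$. A deterministic algorithm achieves each of the following with $O(\delta^{-1/2}\log^2(1/\varepsilon))$ passes.*

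1. *If $\kappa\le3/8$, it gives a $(1+\varepsilon)$-approximation of both $\mathcal T$ and $\mathcal T^{\rm det}$, with $\delta=\max\{3/8-\kappa,\sqrt\varepsilon/2\}$.*
2. *If $3/8<\kappa\le1/2$, it gives a $(1+\varepsilon)\rho(\kappa)$-approximation of both, with $\delta\asymp\varepsilon$.*
3. *If $N\ge N_*$ and $|\mathcal T-c|>\varepsilon c$, it gives the correct verdict for any $\kappa$, with $\delta=\varepsilon/2$.*

### 4.3 Extension to optimal data perturbation

The upper bounds on $\mathcal T^{\rm det}$ come from explicit data sets: solve the inner problems, then take one more gradient step. The proofs use only the smoothness of the gap, its initial value and its initial gradient. Hence parts 1 and 2 also cover the removal of a fraction $\eta$ of the gap, as in [10, Section 5], with $\kappa$ replaced by $\eta\kappa$. They cover accuracy parity with fixed labels as well, provided each record's loss is $L$-smooth in its features.

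## 5 Lower bounds for Wasserstein projection-based fairness testing

To *pad* an instance is to append $m$ features $u\in\mathbb R^m$ that equal zero in every record.

### 5.1 Black-box regressors

**Theorem 5.1 (Optimality of truncation on every instance).** *Pad any instance, let $0<\varepsilon<1$, and put $\mathcal R_0(x,u)=\mathcal R(x)$. There are $L$-smooth regressors $\mathcal R_v$, indexed by unit vectors $v\in\mathbb R^m$, that agree with $\mathcal R_0$ in value and gradient at the records and satisfy*

$$\mathcal T(\mathcal R_0)=\mathcal T,\qquad \mathcal T^{\rm det}(\mathcal R_v)\le(1-\varepsilon)^{-2}\,\mathcal T_L .$$

*For uniformly random $v$, the outputs of any randomized $Q$-query algorithm on $\mathcal R_0$ and on $\mathcal R_v$ differ in total variation by at most $Qe^{-m\varepsilon^2/2}$.*

Thus $\mathcal T_L$ is the largest lower bound that subexponentially many queries can certify on the padded instance. The cheap solution is an ordinary data set, so the bound does not depend on sending a vanishing mass to infinity.

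### 5.2 Explicit kernel regressors

Access to the parameters of the model does not remove the obstruction.

**Theorem 5.2 (From truncation loss to NP-hardness).** *Fix an instance with rational records, rational $L$ and a compactly supported regressor. Fix $\mathcal T_L<c_1<c_2<\mathcal T$ and $\tau>0$. Consider inputs consisting of $m$ and an $L$-smooth Gaussian-kernel regressor $\mathcal R'$ on $\mathbb R^{d+m}$ whose values and gradients at the padded records are within $\tau$ of those of $\mathcal R_0$. It is NP-hard to distinguish*

$$\mathcal T^{\rm det}(\mathcal R')\le c_1\qquad\text{from}\qquad\mathcal T(\mathcal R')\ge c_2 .$$

*The same holds for Fourier-feature regressors.*

### 5.3 Derivation of the sharp thresholds

**Theorem 5.3 (Sharp thresholds).** *Fix any group sizes $n_0,n_1\ge2$. Each task below requires $e^{\Omega(d)}$ queries for success probability $2/3$. Each is also NP-hard for Gaussian-kernel regressors and for Fourier-feature regressors.*

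1. *For fixed $\kappa_0>3/8$ and $1\le r<\rho(\kappa_0)$, find an $r$-approximation of $\mathcal T$, or of $\mathcal T^{\rm det}$, on all instances with $\kappa\le\kappa_0$.*
2. *For fixed $b>1$, find the verdict on all instances with $N\ge N_*/b$ and $|\mathcal T-c|>\varepsilon_bc$, where $\varepsilon_b>0$ is a suitable constant.*

So the threshold $3/8$, the factor $\rho$ and the sample size $N_*$ in Theorem 4.2 are all optimal. The pass count in its first part is optimal up to logarithms.

**Theorem 5.4 (Slowdown at the threshold).** *Let $M\ge2$ be an integer, $0\le 3/8-\kappa_0\le1/(64M^2)$ and $\varepsilon<1/(32M^4)$. Fix any group sizes. A deterministic algorithm that gives a $(1+\varepsilon)$-approximation of $\mathcal T$ on all instances with $\kappa\le\kappa_0$ needs at least $M$ passes in dimension $1+(M-1)(N+1)$.*

## 6 A case study on a quadratic regressor

The extremal example explains the constants. Suppose that moving the minority records by $x$ leaves the gap $\mu-x+x^2/2$, and that the majority cannot usefully move. Measure costs in units of $p$.

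At displacement $x$, the marginal cost of removing gap is $2x/(1-x)$. A hidden direction of curvature $-1$ would remove gap at the constant price 2. The prices meet at $x=1/2$, when the gap has fallen by $3/8$. From then on the answer depends on whether such a direction exists. The parabola reaches its bottom when the gap has fallen by $1/2$, and it offers nothing beyond that.

**Table 2: Cost of closing the gap $\mu$**

| $\mu$ | No hidden direction: $(1-\sqrt{1-2\mu})^2$ | Hidden direction: $2\mu-1/2$ | Ratio |
|---|---|---|---|
| 0.375 | 0.25 | 0.25 | 1 |
| 0.42 | 0.36 | 0.34 | 1.06 |
| 0.48 | 0.64 | 0.46 | 1.39 |
| 0.5 | 1 | 0.5 | 2 |

## 7 Conclusion

We determined how well the projection statistic of [10] can be computed for smooth regressors. The multiplier range $|\gamma|<2p/L$ gives the exact statistic up to $\kappa=3/8$ and the best possible factor up to $\kappa=1/2$. It gives the exact verdict above the sample size $N_*$.

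These are worst-case results, and they do not say that the fitted models in [10] are hard. Two questions remain. First, our hard Fourier-feature regressors have bounded coefficients, but the Gaussian-kernel ones may have exponentially large coefficients of polynomial bit length. We do not know whether the same curve holds for kernel expansions with polynomially bounded coefficients and $L=1$. Second, Theorem 5.4 covers only deterministic algorithms and leaves logarithmic factors open.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
2. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
3. C. Calcaterra, A. Boldt. Approximating with Gaussians. arXiv preprint, 2008.
4. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
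5. I. Dinur, P. Harsha. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Comput.*, 2013.
6. T. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 2002.
7. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
8. V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
9. Y. Katznelson. *An Introduction to Harmonic Analysis*. Third edition, 2004.
10. W. Li, Y. P. Park, K. Dao Duc. Wasserstein projection distance for fairness testing of regression models. arXiv:2510.04114.
11. S. Lin, J. Blanchet, P. Glynn, V. A. Nguyen. Wasserstein projection tests: higher-order asymptotics and connections to empirical likelihood. arXiv:2408.11753.
12. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.
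13. Y. Nesterov. *Introductory Lectures on Convex Optimization*. 2004.
14. B. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal.*, 2001.
15. A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
16. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
17. N. Si, K. Murthy, J. Blanchet, V. A. Nguyen. Testing group fairness via optimal transport projections. *ICML*, 2021.
18. S. Singla, S. Feizi. Second-order provable defenses against adversarial attacks. *ICML*, 2020.
19. A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
20. B. Taskesen, J. Blanchet, D. Kuhn, V. A. Nguyen. A statistical test for probabilistic fairness. *FAccT*, 2021.
21. T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. *ICML*, 2018.

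# Appendices

## A Proofs

The external results (B1)–(B4) are stated in Appendix B.

By relabelling the groups and changing the sign of $\mathcal R$, assume that $\hat p_1=p$ and $\Delta>0$. Give $(\mathbb R^d)^N$ the Euclidean norm $\|z\|^2=\frac1N\sum_i|z_i|^2$, and put

$$f(z)=\frac1{\ell GN}\sum_i\lambda_i\mathcal R(\hat x_i+\ell z_i),\qquad D(s)=\inf_z\{\|z\|^2+2sf(z)\}.$$

In this norm $f$ is 1-smooth, $f(0)=\kappa$ and $\|\nabla f(0)\|=1$. Also $\mathcal D(2ps/L)=\ell^2D(s)$.

Write $T,T_L,T^{\rm det}$ for the three statistics divided by $\ell^2$. Since $D(s)\le0=D(0)$ for $s<0$, only $s\ge0$ matters. If $f(z)\le0$, then $T^{\rm det}\le\|z\|^2$, because $f$ vanishes somewhere on the segment $[0,z]$.

### A.1 Upper bounds

**Lemma A.1 (Duality).** $T=\sup_{s\ge0}D(s)$.

*Proof.* Taking expectations gives $T\ge D(s)$.

Let $0<t<T$. The convex hull of the points $(\|z\|^2-t,f(z))$ misses $(-\infty,0]^2$. Otherwise, mixing with $z=0$ would give a feasible random data set of cost at most $t$. By separation there are $a,b\ge0$, not both zero, with $a(\|z\|^2-t)+bf(z)\ge0$ for all $z$.

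Since $\mathcal R$ is not constant, we can place group 1 at a lower prediction than group 0, so $f$ takes negative values. Hence $a>0$ and $D(b/(2a))\ge t$. ∎

For $0\le s<1$, the objective defining $D(s)$ is $2(1-s)$-strongly convex and 4-smooth. Let $z_s$ be its minimizer, and set $f_s=f(z_s)$ and $g_s=\|\nabla f(z_s)\|$. Define

$$H(s,y)=\frac{(1+s-y)^2}{s(1+s-y^2)}=1+\frac{(1+s)(1-y)^2}{s(1+s-y^2)} .$$

**Lemma A.2 (Path of inner minimizers).**

(a) $\|z_s\|=sg_s$ and $\frac1{1+s}\le g_s\le\frac1{1-s}$. The map $s\mapsto f_s$ is $\delta^{-3}$-Lipschitz on $[0,1-\delta]$.

(b) $2f_s\le(1+s)^{-2}-(1-2\kappa)$.

(c) If $2f_s\le g_s^2$, then $T^{\rm det}\le U(s):=\big((1+s)g_s-\sqrt{g_s^2-2(f_s)_+}\big)^2$.

(d) Suppose $\kappa\le1/2$, $s>0$ and $f_s>0$. Then $2f_s\le g_s^2$, the number $y_s=(1+s)\sqrt{1-2\kappa}$ is less than 1, and $U(s)\le H(s,y_s)D(s)$.

*Proof.* (a) Stationarity gives $z_s=-s\nabla f(z_s)$, and smoothness gives $|g_s-1|\le sg_s$. Subtracting two stationarity equations gives $(1-s)\|z_s-z_{s'}\|\le|s-s'|g_{s'}$. So the path is $\delta^{-2}$-Lipschitz, and $\|\nabla f\|\le\delta^{-1}$ along it.

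(b) The function $F=f+\frac12\|\cdot\|^2$ is convex and 2-smooth, with $\nabla F(z_s)=(1-s)\nabla f(z_s)$. Applying (B1) between $z_s$ and $0$ gives

$$\kappa-f_s\ge\Big(s-\frac{s^2}2\Big)g_s^2+\frac14\big(1-(1-s)g_s\big)^2 .$$

The right side is convex in $g_s$. At $g_s=1/(1+s)$ its derivative is $s/(1+s)\ge0$ and its value is $\frac12(1-(1+s)^{-2})$. Now use (a).

(c) A step of length $t$ from $z_s$ against the gradient leaves $f\le f_s-tg_s+t^2/2$. Take $t=g_s-\sqrt{g_s^2-2(f_s)_+}$.

(d) By (a) and (b),

$$1>1-2f_s/g_s^2\ge1-2f_s(1+s)^2\ge y_s^2.$$

Put $y=\sqrt{1-2f_s/g_s^2}$. Then $U(s)=g_s^2(1+s-y)^2$ and $D(s)=g_s^2\,s(1+s-y^2)$, so their ratio is $H(s,y)$. Finally, $\partial_yH$ has the sign of $y-1$, so $H(s,y)\le H(s,y_s)$. ∎

*Proof for Theorem 4.1.* The first two inequalities are immediate. If $f_s=0$ for some $s<1$, then $T^{\rm det}\le\|z_s\|^2=D(s)\le T_L$, and the three statistics coincide.

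Otherwise $f_s>0$ on $[0,1)$ by continuity. Then $T_L\ge\|z_s\|^2\ge s^2/(1+s)^2$ for all $s<1$, so $T_L\ge1/4$. If also $\kappa\le1/2$, let $s\uparrow1$ in Lemma A.2(d). This gives $\kappa\ge3/8$ and

$$T^{\rm det}\le H(1,2\sqrt{1-2\kappa})\,T_L=\rho(\kappa)\,T_L.\qquad∎$$

*Proof for Theorem 4.2.* Smoothness at the origin gives $D(s)\ge2s\kappa-s^2/(1-s)$. If $\kappa\le\varepsilon/8$, then

$$\kappa^2(1-2\kappa)\le D(\kappa)\le T\le T^{\rm det}\le U(0)\le\kappa^2/(1-2\kappa),$$

and one pass gives a $(1+\varepsilon)$-approximation. Assume from now on that $\kappa>\varepsilon/8$. Taking $s=\min(\kappa/2,1/4)$ shows that $T\ge\varepsilon^2/96$.

Let $\tau=\varepsilon^K$ for a large absolute constant $K$. For any $s\le1-\delta$, (B1) and Lemma A.2(a) let us enclose $f_s$, $g_s$ and $D(s)$ in intervals of length $\tau$ with $O(\delta^{-1/2}\log(1/\varepsilon))$ passes. The same holds for $U(s)$ when it is defined, since the square root is Hölder continuous.

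Examine $s=1-\delta$ first. Unless the enclosure of $f_s$ is positive, bisect on the sign of $f_s$. Stop when an enclosure contains zero or the search interval is shorter than $\tau\delta^3$. After $O(\log(1/\varepsilon))$ steps, one of two cases holds.

*Case 1: $|f_s|\le\tau$.* Since $g_s\ge1/2$, the bound $U(s)$ is defined and $U(s)-D(s)=O(\tau/\delta)$. This gives a $(1+\varepsilon)$-approximation. Under the promise of part 3, comparing any such approximation with $c$ gives the verdict.

*Case 2: $s=1-\delta$ and $f_s>0$.*

For part 1, put $\zeta=3/8-\kappa$. Then

$$1>y_s=(1-\delta/2)\sqrt{1+8\zeta}\ge(1-\delta/2)(1+2\zeta).$$

This excludes $\delta=\zeta$, so $\delta=\sqrt\varepsilon/2$. It also gives $1-y_s\le\delta/2$. As $s\ge1/2$, we obtain $H(s,y_s)\le1+2\delta^2=1+\varepsilon/2$.

For part 2, $H$ is Lipschitz on $[1/2,1]\times[0,1]$, so $H(s,y_s)\le\rho(\kappa)+O(\delta)$. In both parts, Lemma A.2(d) finishes the proof.

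For part 3, the condition $N\ge N_*$ means $c\le\ell^2/4$. Hence $\mathcal T\ge\ell^2s^2/(1+s)^2\ge(1-\varepsilon)c$. By the promise, the verdict is to reject. ∎

### A.2 Query lower bound

Both general lower bounds start from the following primal description of $\mathcal T_L$.

**Lemma A.3 (Price of the remaining gap).** For every $c_1>\mathcal T_L$, some data set has cost $C$ and gap $\Delta'\ge0$ with $C+2p\Delta'/L<c_1$.

*Proof.* For the data set given by $z_s$, the left side equals $\ell^2(\|z_s\|^2+2f_s)$. If some $f_s$ vanishes, use that $s$. Otherwise $f_s>0$ and $\|z_s\|^2+2f_s\le D(s)/s\le T_L/s$, so take $s$ close to 1. ∎

*Proof for Theorem 5.1.* Put

$$\psi_v(u)=\tfrac12\big(\langle v,u\rangle-\varepsilon|u|\big)_+^2,\qquad \mathcal R_v(x,u)=\mathcal R(x)-L\psi_v(u).$$

The function $\psi_v$ is $C^1$. It vanishes with its gradient outside the open convex cone $\{\langle v,u\rangle>\varepsilon|u|\}$. Inside the cone, with $e=u/|u|$, its Hessian is

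$$(v-\varepsilon e)(v-\varepsilon e)^\top-\varepsilon(\langle v,e\rangle-\varepsilon)(I-ee^\top).$$

There $|v-\varepsilon e|^2\le1-\varepsilon^2$, so the Hessian lies between $-I$ and $I$. Thus $\psi_v$ is 1-smooth. The two terms of $\mathcal R_v$ use separate variables, so $\mathcal R_v$ is $L$-smooth.

Start from the data set of Lemma A.3 and move every group 1 record by $tv$. This adds $pt^2$ to the cost and lowers the gap by $L(1-\varepsilon)^2t^2/2$. Closing the gap therefore costs less than $(1-\varepsilon)^{-2}c_1$ in total. Let $c_1\downarrow\mathcal T_L$. The identity $\mathcal T(\mathcal R_0)=\mathcal T$ holds because $\mathcal R_0$ ignores $u$.

Finally, fix the algorithm's random choices and run it on $\mathcal R_0$. By (B2), each query lies in the cone with probability at most $e^{-m\varepsilon^2/2}$ over $v$. If none does, the run on $\mathcal R_v$ is identical. ∎

### A.3 NP-hardness

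The reduction needs three lemmas. Each loses an arbitrarily small amount of smoothness, which is what preserves the exact constants.

**Lemma A.4 (Slow cutoff).** Let $\varepsilon>0$ and $B\ge1$. There is a smooth radial function $\chi$ with values in $[0,1]$, equal to 1 for $|x|\le B$ and to 0 for $|x|\ge B'$, with the following property. If $h$ is 1-smooth, $|h(0)|\le B^2$ and $|\nabla h(0)|\le B$, then $\chi h$ is $(1+\varepsilon)$-smooth. The radius $B'$ depends only on $B$ and $\varepsilon$, and not on the dimension.

*Proof.* Take $\chi(x)=\chi_0(\beta\log(|x|/B))$, where $\chi_0$ decreases smoothly from 1 to 0 on $[0,1]$ and $0<\beta\le1$. Then $|\nabla\chi|=O(\beta/|x|)$ and $\|\nabla^2\chi\|_{\rm op}=O(\beta/|x|^2)$. For $|x|\ge B$ we have $|\nabla h|\le2|x|$ and $|h|\le3|x|^2$. The product rule gives $\|\nabla^2(\chi h)\|_{\rm op}\le1+O(\beta)$ almost everywhere. Choose $\beta$ small. ∎

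**Lemma A.5 (Hidden curvature is NP-hard to detect).** Fix $0<\varepsilon<1$. There is a polynomial-time reduction from an NP-hard promise problem to Fourier-feature regressors $\psi$ with the following properties.

- The function $\psi$ is $(1+2\varepsilon)$-smooth, and $|\psi(0)|,|\nabla\psi(0)|\le\varepsilon$.
- It is bounded by a constant depending only on $\varepsilon$, and its frequencies are polynomially bounded.
- In the YES case, $\psi(v)\ge\frac12-2\varepsilon$ for some unit vector $v$.
- In the NO case, $|\psi|\le2\varepsilon$ everywhere.

*Proof.* Take $\chi$ and $B'$ from Lemma A.4 with $B=1$. Use Label Cover (B3) with soundness $\delta=\varepsilon^3/B'^4$. By taking $k|J|$ disjoint copies of the graph, we may assume that $\sqrt{|J|/k}$ is an integer.

The variable is $u=(u_j)_{j\in J}$ with $u_j\in\mathbb R^\Sigma$. For $w\in W$ and $\alpha\in\Gamma$, put

$$A_wu=\sqrt{|J|/k}\,(u_j)_{j\sim w},\qquad \nu_{w\alpha}=k^{-1/2}(e_{\pi_{wj}(\alpha)})_{j\sim w},$$

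where the $e_\beta$ are the standard basis vectors of $\mathbb R^\Sigma$. Each $\nu_{w\alpha}$ is a unit vector. Regularity of the graph gives $\mathbb E_w|A_wu|^2=|u|^2$ for uniform $w$. Define

$$K_w=\{z:\langle z,\nu_{w\alpha}\rangle\le\varepsilon\ \text{for all }\alpha\},\qquad \Phi_w=\tfrac12\,\chi\cdot\operatorname{dist}(\cdot,K_w)^2,\qquad \psi_0(u)=\mathbb E_w\Phi_w(A_wu).$$

Half the squared distance to a closed convex set is 1-smooth, and $K_w$ contains a neighbourhood of 0. Hence $\Phi_w$ is $(1+\varepsilon)$-smooth, vanishes near 0, and takes values in $[0,B'^2/2]$. For any vector $e$,

$$|\langle\nabla\psi_0(u)-\nabla\psi_0(u'),e\rangle|\le(1+\varepsilon)\,\mathbb E_w|A_w(u-u')||A_we|\le(1+\varepsilon)|u-u'||e|.$$

So $\psi_0$ is $(1+\varepsilon)$-smooth.

*YES case.* Take a satisfying labelling with labels $\beta_j$ on $J$, and put $v_j=e_{\beta_j}/\sqrt{|J|}$. Then $|v|=1$, and each $A_wv$ equals some $\nu_{w\alpha}$. That point is at distance at least $1-\varepsilon$ from $K_w$, so $\psi_0(v)\ge\frac12-\varepsilon$.

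*NO case.* Fix $u$, and call $w$ active if $\Phi_w(A_wu)>0$. An active $w$ has $|A_wu|\le B'$ and a label $\alpha_w$ with $\langle A_wu,\nu_{w\alpha_w}\rangle>\varepsilon$. Give it that label.

Give each $j$ the label $\beta$ with probability $P_j(\beta)=u_j(\beta)^2/|u_j|^2$, choosing arbitrarily if $u_j=0$. For active $w$, Cauchy–Schwarz gives

$$\varepsilon^2<\langle A_wu,\nu_{w\alpha_w}\rangle^2\le B'^2\cdot\frac1k\sum_{j\sim w}P_j(\pi_{wj}(\alpha_w)).$$

Thus the expected fraction of satisfied edges at $w$ exceeds $\varepsilon^2/B'^2$. The fraction of active vertices is therefore at most $\delta B'^2/\varepsilon^2$, and $0\le\psi_0\le\varepsilon/2$.

*Fourier form.* Extend every $\Phi_w$ periodically, using one large period in $2\pi\mathbb N$ for all coordinates. The maps $A_w$ select coordinates and scale them by a common factor. So the resulting function equals $\psi_0(\bar u)$, where $\bar u$ is the coordinatewise reduction of $u$ to the centred period cube. The YES and NO bounds therefore persist.

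Apply (B4) to each periodic $\Phi_w$ with error $\varepsilon$, and let $\psi$ be the resulting average. For fixed $\varepsilon$, only finitely many functions $\Phi_w$ can occur, all in a fixed dimension, so their approximants can be built into the reduction. Hence $\psi$ has $O(|W|)$ terms, with rational frequencies of size $O(\sqrt{|J|})$. The Cauchy–Schwarz argument used for $\psi_0$ gives the smoothness and gradient bounds. ∎

**Lemma A.6 (Conversion to Gaussian kernels).** Let $F$ be a Fourier-feature regressor and $\sigma\ge1$ an integer. One can compute a Gaussian-kernel regressor that is within $\varepsilon$ of $e^{-|z|^2/(2\sigma^2)}F(z)$ in value, gradient and Hessian, uniformly in $z$. The time is polynomial in the input length, $\sigma\max_j|\omega_j|$ and $\log(1/\varepsilon)$.

*Proof.* Rescale to $\sigma=1$ and treat one term $\cos t$ with $t=\langle\omega,z\rangle$. Sines are handled identically.

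Let $P_n$ be the Taylor polynomial of cosine of degree $n$. Put $h=2^{-n}$ and $\tilde t=(e^{ht}-1)/h$. Then $P_n(\tilde t)$ is a combination of $e^{jht}$ for $0\le j\le n$. Each $e^{-|z|^2/2}e^{jht}$ is a multiple of the Gaussian centred at $jh\omega$.

For complex $t$ with $|t|=r$, we have $|\tilde t|\le re^{hr}$ and $|\tilde t-t|\le hr^2e^{hr}$. On the disc of radius $re^{hr}$, we have $|P_n'|\le e^{(n-1)hr+r}$. The Taylor remainder at $t$ is at most $2^{-n}e^{2r}$. Since $nh\le1$,

$$|P_n(\tilde t)-\cos t|\le2^{-n}(1+r^2)e^{2r}\le2^{-n}e^{3r}.$$

Cauchy's estimates give the same bound, up to a constant, for two derivatives in $t$. After multiplication by $e^{-|z|^2/2}$, the error and its first two derivatives are at most a constant times

$$2^{-n}\sup_z\,(1+|\omega|+|z|)^2e^{3|\omega||z|-|z|^2/2}\le2^{-n}e^{O(1+|\omega|^2)} .$$

A polynomial value of $n$ therefore suffices for all terms. The coefficients have size at most $e^{O(n^2+|\omega|^2)}$ and can be rounded to polynomially many bits. ∎

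*Proof for Theorem 5.2.* By Lemma A.1, fix $\gamma>0$ with $\mathcal D(\gamma)>c_2$. By Lemma A.3, fix a data set $(x_i)$ and a rational $t>0$ such that

$$C+pt^2<c_1,\qquad \Delta'<Lt^2/2 .$$

Let $S=1+\sup|\mathcal R|$. Let $\mathcal B$ be a ball about the origin, of radius independent of $m$, containing all points within $\sqrt{Nc_1}+\sqrt{2\gamma S/p}$ of a padded record. Constants in $O(\cdot)$ depend only on these fixed objects, and $\varepsilon$ is a small constant.

*Construction.* Take $\psi$ from Lemma A.5. Apply (B4) to $\mathcal R$, with a period so large that the extension agrees with $\mathcal R$ on the projection of $\mathcal B$. Call the result $\tilde{\mathcal R}$. The Fourier-feature regressor $F(x,u)=\tilde{\mathcal R}(x)-Lt^2\psi(u/t)$ has three properties:

1. It is $(L+O(\varepsilon))$-smooth.
2. On $\mathcal B$, it is within $O(\varepsilon)$ of $\mathcal R(x)-Lt^2\psi(u/t)$ in value and gradient.
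3. In the NO case, $|F|\le\sup|\mathcal R|+O(\varepsilon)$ everywhere.

The function $F$ is bounded independently of $m$, and by smoothness so is its gradient. Multiplying by $e^{-|(x,u)|^2/(2\sigma^2)}$ for a large constant $\sigma$ therefore preserves the three properties. So does Lemma A.6.

For either class, multiply by a rational number $1-O(\varepsilon)$ to obtain an $L$-smooth regressor $\mathcal R'$ with properties 2 and 3. For small $\varepsilon$, its values and gradients at the records are within $\tau$ of those of $\mathcal R_0$, and its initial gap is positive.

*YES case.* Move group 1 to the points $(x_i,tv)$ and group 0 to the points $(x_i,0)$. The cost is less than $c_1$, so these points lie in $\mathcal B$. The gap is at most $\Delta'-Lt^2/2+O(\varepsilon)<0$. Hence $\mathcal T^{\rm det}(\mathcal R')\le c_1$.

*NO case.* Since $|\mathcal R'|\le S$ and $|\lambda_i|\le1/p$, each inner infimum at $\gamma$ can be restricted to $\mathcal B$. On that ball, $\mathcal R'(x,u)=\mathcal R(x)+O(\varepsilon)$. Hence $\mathcal T(\mathcal R')\ge\mathcal D(\gamma)-O(\varepsilon)>c_2$. ∎

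### A.4 Extremal instances

The last lemma turns a single function into an instance with prescribed group sizes $n_1\le n_0$. Group 1 consists of the first $n_1$ records.

**Lemma A.7 (Embedding).** Let $h$ be 1-smooth with $h(0)>0$ and $\nabla h(0)\ne0$. Fix $s,\varepsilon>0$ and offsets $t_1,\dots,t_{n_1}$ with sum zero. With $\chi$ from Lemma A.4, put $L=1+\varepsilon$ and

$$\mathcal R(x)=\sum_{i\le n_1}\chi(x-\hat x_i)\big(h(x-\hat x_i)+t_i\big).$$

Choose $B$ large, and then place all $N$ records far apart at integer points of the first axis. These choices can be made to depend on $h$ only through $h(0)$ and $|\nabla h(0)|$, in such a way that:

(a) $\mathcal R$ is $L$-smooth and compactly supported, with $\kappa=Lh(0)/|\nabla h(0)|^2$ and $\ell^2=p|\nabla h(0)|^2/L^2$.

(b) $\mathcal T\ge p\inf_x\{|x|^2+2sh(x)\}$.

(c) If $|x|\le1$ and $h(x)\ge0$, then $\mathcal T_L\le p(|x|^2+2h(x))$. If also $h(x)=0$, then $\mathcal T^{\rm det}\le p|x|^2$.

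*Proof.* The summands have disjoint supports, $\Delta=h(0)$ and $G^2=|\nabla h(0)|^2/p$. With Lemma A.4, this gives (a).

For (b), evaluate $\mathcal D(2ps)$. The regressor is bounded independently of the spacing, so for a large spacing no record gains by entering another record's bump. Group 0 contributes zero. Record $i\le n_1$, displaced by $x$, contributes

$$\chi(x)\big(|x|^2+2s(h(x)+t_i)\big)+(1-\chi(x))|x|^2 .$$

Once $B^2\ge2s(h(0)+\max_i|t_i|)$, this is at least $\inf_x\{|x|^2+2sh(x)\}+2st_i$. Sum over $i$ and divide by $N$.

For (c), displace every group 1 record by $x$. The cost is $p|x|^2$ and the gap is $h(x)$, so $\mathcal D(\gamma)\le p|x|^2+\gamma h(x)$. ∎

*Proof for Theorem 5.3.* Use Lemma A.7 on the line, with $h(x)=\mu-x+x^2/2$ and $\mu>3/8$. Part (c) at $x=1/2$ gives $\mathcal T_L\le p(2\mu-\frac12)$. Also,

$$\sup_{s>0}\inf_x\{x^2+2sh(x)\}=\sup_{s>0}\Big(2s\mu-\frac{s^2}{1+s}\Big)=\rho(\mu)\Big(2\mu-\frac12\Big).$$

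Indeed, the supremum is $(1-\sqrt{1-2\mu})^2$ for $\mu\le1/2$ and is infinite otherwise. By (b), a suitable $s$ makes $\mathcal T/p$ exceed any prescribed number below this supremum.

*Part 1.* Choose $\mu\in(3/8,\kappa_0)$ with $\rho(\mu)>r$, and a rational $\varepsilon$ with $(1+\varepsilon)\mu<\kappa_0$. We obtain an instance with $\kappa<\kappa_0$ and $\mathcal T>r\mathcal T_L$. Choose $\mathcal T_L<c_1<c_2<\mathcal T$ with $c_2>rc_1$. An $r$-approximation of either statistic separates the two cases of Theorem 5.2.

*Part 2.* Fix $b'\in(1,b)$. Choose $\mu$ slightly below $b'/8+1/4$, so that

$$2\mu-\tfrac12<b'/4<\rho(\mu)\big(2\mu-\tfrac12\big).$$

Here $\hat\theta$ equals the empirical variance of the offsets. Since $n_1\ge2$, we can choose them so that $c=pb'/4$. Then $\mathcal T_L<c<\mathcal T$ for a suitable $s$, and $N_*=b'L^2N<bN$ for small rational $\varepsilon$. Choose $\mathcal T_L<c_1<c<c_2<\mathcal T$, with $c_1/c$ and $c_2/c$ depending only on $b$. The verdict separates the two cases of Theorem 5.2.

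In both parts, $\kappa$, $c$ and $N_*$ depend continuously on the values and gradients at the records. The strict inequalities therefore survive for small $\tau$, and Theorem 5.2 gives NP-hardness. Theorem 5.1, with $m=d-1$ and a small constant $\varepsilon$, produces the same two cases and gives the query bound. ∎

*Proof for Theorem 5.4.* Put $n=M-1$, $\zeta=3/8-\kappa_0$ and $b=(32M^3)^{-1/2}$, so that $2\zeta\le Mb^2$. Let $v_1,\dots,v_n$ be orthonormal in $\mathbb R^{n(N+1)}$, and write $u_i=\langle v_i,u\rangle$. For $j\in\{0,1\}$, define

$$h_j(x,u)=\kappa_0-x+\frac{x^2}2-\frac{|u|^2}2+\frac14\Big[(u_1-b)^2-b^2+\sum_{i<n}(u_i-u_{i+1})^2+j\,u_n^2\Big].$$

The last term has Hessian between $0$ and $2I$, so $h_j$ is 1-smooth. Also $|\nabla h_j(0)|^2=1+b^2/4$. Apply Lemma A.7 with $s=1$, zero offsets and $L=1+b^2/4$. Both instances have index $\kappa_0$, and they share their records and cutoff. Call their statistics $\mathcal T_0$ and $\mathcal T_1$.

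*The statistics differ.* Let $t_0=\frac14-2\zeta-\frac{b^2}2$. For $j=1$, the bracket contains the squares of $M$ increments leading from $b$ to 0. Their sum is at least $b^2/M$, so Lemma A.7(b) gives

$$\mathcal T_1/p\ge t_0+\frac{b^2}{2M}.$$

For $j=0$, take $u=b\sum_iv_i$ and $x=\frac12-\xi$, where $\xi\ge0$ solves $\xi+\xi^2=2\zeta+(n+\frac12)b^2$. Then $h_0(x,u)=0$ and $\xi\le2Mb^2$. Lemma A.7(c) gives

$$\mathcal T_0/p\le x^2+nb^2=t_0+2\xi^2\le t_0+\frac{b^2}{4M}\le\frac14 .$$

Hence $\mathcal T_1/\mathcal T_0\ge1+b^2/M=1+1/(32M^4)>1+\varepsilon$.

*The instances cannot be told apart in $n$ passes.* When pass $k\le n$ is submitted, choose $v_k$ orthogonal to the earlier $v_i$ and to the $u$-components of all queries so far. The dimension allows this. If the algorithm stops early, choose the remaining vectors in the same way.

Every query in pass $k$ then has $u_k=\dots=u_n=0$. Its answer depends only on $v_1,\dots,v_k$, and not on $j$. So the algorithm returns the same number on both instances, and that number cannot be a $(1+\varepsilon)$-approximation of both. ∎

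## B Results used from the literature

**(B1) Smooth convex functions** [13, Chapter 2]. If $F$ is convex and $K$-smooth, then

$$F(y)\ge F(z)+\langle\nabla F(z),y-z\rangle+\frac1{2K}\|\nabla F(y)-\nabla F(z)\|^2 .$$

If $F$ is also $\mu$-strongly convex, the accelerated gradient method reduces the distance to the minimizer by a factor $\tau<1$ in $O(\sqrt{K/\mu}\,\log(2K/(\mu\tau)))$ gradient evaluations.

**(B2) Spherical caps** [2, Lemma 2.2]. If $v$ is uniform on the unit sphere of $\mathbb R^m$, $|e|=1$ and $0<\varepsilon<1$, then $\mathbb P(\langle v,e\rangle\ge\varepsilon)\le e^{-m\varepsilon^2/2}$.

**(B3) Label Cover** [1, 7, 16]. For every $\delta>0$ there are an integer $k$ and finite alphabets $\Gamma,\Sigma$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $W\cup J$, with degree $k$ on $W$, and a map $\pi_{wj}:\Gamma\to\Sigma$ for each edge. Labels $\alpha_w\in\Gamma$ and $\beta_j\in\Sigma$ satisfy the edge $wj$ if $\pi_{wj}(\alpha_w)=\beta_j$. One must distinguish inputs where some labelling satisfies every edge (YES) from inputs where no labelling satisfies more than a fraction $\delta$ of the edges (NO).

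**(B4) Fejér approximation** [9, Chapter I, applied in each coordinate]. Extend a compactly supported $K$-smooth function periodically, with a period in $2\pi\mathbb N$ whose centred cube contains the support in its interior. The Fejér means of the extension are averages of its translates. They are therefore $K$-smooth, and they converge to it uniformly together with their gradients. Rounding the coefficients gives, for any $\varepsilon>0$, a $(K+\varepsilon)$-smooth Fourier-feature regressor within $\varepsilon$ of the extension in value and gradient.
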